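# The Proximal Point Method under Negative Comonotonicity in Arbitrary Norms: Exact Last-Iterate Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorbunov, Taylor, Horváth and Gidel (2023) proved that the Proximal Point method (PP) with stepsize $\gamma>2\rho$ has an $\mathcal O(1/N)$ squared last-iterate residual on $\rho$-negative comonotone inclusions. Their assumption and their proof are Euclidean. We show that the rate does not need an inner product. In every norm, and for all stepsizes $\gamma_k>2\rho$, the squared residual after $N$ steps is at most $4R^2/(\rho^2+\sum_k\gamma_k(\gamma_k-2\rho))$, where $R$ is the initial distance to a solution. We also determine the exact worst case over all norms, for every $N$ and every such schedule. It is attained in the maximum norm, and it does not depend on $\rho$ once all stepsizes are at least $4\rho$. Finally, for $L$-Lipschitz operators with $\rho<1/L$, a multi-step extragradient scheme achieves the same order in every norm, at a logarithmic cost per iteration.

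## 1. Introduction

Many equilibrium computations in optimization, games and learning take the form of an inclusion problem with a possibly set-valued operator $F:\mathbb R^d\rightrightarrows\mathbb R^d$:

$$\text{find } x^*\in\mathbb R^d \text{ such that } 0\in F(x^*). \tag{IP}$$

The basic implicit algorithm for (IP) is the Proximal Point method (Martinet, 1970; Rockafellar, 1976):

$$x^k=x^{k-1}-\gamma_k g^k,\qquad g^k\in F(x^k). \tag{PP}$$

Gorbunov et al. (2023) study it under $\rho$-negative comonotonicity:

$$\langle X-Y,x-y\rangle\ge-\rho\|X-Y\|_2^2\qquad\forall X\in F(x),\ Y\in F(y). \tag{1}$$

For a constant stepsize $\gamma>2\rho$, their main last-iterate guarantee (Theorem 3.1 of the article, Theorem 3 of the accompanying talk) is

$$\|g^N\|_2^2\le\frac{\|x^0-x^*\|_2^2}{N\gamma(\gamma-2\rho)}. \tag{2}$$

The update (PP) involves no norm, and many operators are well behaved only in a non-Euclidean one. For instance, Bellman and Shapley operators are nonexpansive in $\ell_\infty$, and Markov kernels act nonexpansively in $\ell_1$. Equivalence of norms does not reduce such problems to (1), since (1) can fail for every $\rho$ and every inner product (Proposition 2.2).

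In this paper we prove that (2) holds in every norm, up to a factor of at most 4, and we compute the best possible bound.

### 1.1. Preliminaries

From now on, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$ and $\rho\ge0$. We call $F$ **$\rho$-negative comonotone in $\|\cdot\|$** if

$$\|x-y+s(X-Y)\|\ge\|x-y\|\qquad\forall s\ge2\rho,\ X\in F(x),\ Y\in F(y). \tag{3}$$

This definition comes from Lemma 2.1 of Gorbunov et al. (2023), which characterizes (1) by the expansiveness of $\mathrm{Id}+2\rho F$. For $\rho=0$, it is the classical definition of an accretive operator. The operator is *maximal* if no proper extension of its graph satisfies (3).

Throughout, $x^*$ is a solution, $\|x^0-x^*\|\le R$, all stepsizes satisfy $\gamma_k>2\rho$, and

$$S_N=\sum_{k=1}^N\gamma_k(\gamma_k-2\rho).$$

Our upper bounds apply to any sequence satisfying (PP). They use neither maximality nor finite dimension.

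### 1.2. Related Work

**PP in Hilbert spaces.** For monotone operators, the bound $\|g^N\|^2\le R^2/\sum_k\gamma_k^2$ goes back to Brézis and Lions (1978). Gu and Yang (2020) found the exact constant for equal stepsizes. Convergence under (1) was studied by Pennanen (2002), Iusem et al. (2003) and Combettes and Pennanen (2004). Gorbunov et al. (2023) proved (2) and matched its order with planar rotations.

**PP in normed spaces.** Under (3), a PP step is a $\lambda$-firmly nonexpansive map in the sense of Ariza-Ruiz et al. (2014). For bounded orbits of such maps the residual tends to zero (Reich and Shafrir, 1987; Ariza-Ruiz et al., 2014). The quantitative version that we know for general norms requires a number of iterations exponential in the inverse accuracy (Nicolae, 2013). Other estimates depend on a modulus of uniform convexity (Kohlenbach, 2021), so they do not cover $\ell_1$ or $\ell_\infty$.

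**Two-index recursions.** For $\rho=0$, the inequality between iterates that starts our proof is the one used by Crandall and Liggett (1971) and Kobayashi (1975) to construct nonlinear semigroups. For the explicit Krasnosel'skiĭ–Mann iteration, Baillon and Bruck (1996) and Cominetti et al. (2014) obtained norm-independent rates from two-index recursions. Bravo and Cominetti (2018) and Bravo et al. (2022) made such bounds tight, using optimal transport metrics, a four-point inequality and an embedding into $\ell_\infty$. We follow their strategy. What we add is the recursion for (3), the proof that it is exact for the implicit method with any admissible stepsizes, and its explicit solution.

**Explicit methods.** In the Euclidean setting, Pethick et al. (2023) and Alacaoglu et al. (2024) approximate PP by inner loops of logarithmic length, the latter for all $\rho<1/L$. Bi (2026) proves a best-iterate rate for Optimistic Gradient in that range. Anchored iterations have faster rates, also in normed spaces (Sabach and Shtern, 2017). Our subject is PP without anchoring.

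**Table 1.** Last-iterate guarantees for PP.

| Norm | $\rho$ | Stepsizes | Bound on $\Vert g^N\Vert^2$ | Reference |
|---|---|---|---|---|
| Euclidean | $0$ | variable | $R^2/S_N$ | Brézis and Lions (1978) |
| Euclidean | any | constant | $R^2/S_N$ | Gorbunov et al. (2023) |
| any | any | constant | logarithmic decay | Nicolae (2013) |
| any | any | variable | $4R^2/(\rho^2+S_N)$, and the exact value | Theorems 3.1 and 3.4 |

### 1.3. Contributions

◇ **A rate that does not depend on the norm.** We extend (2) to all norms and all schedules with $\gamma_k>2\rho$. The dependence on $N$ and on $\gamma-2\rho$ is unchanged (Theorem 3.1).

◇ **Exact worst-case examples.** Our sharpest bound holds with equality on an instance in $\ell_\infty$, for every horizon and schedule (Theorem 3.4). The resulting closed forms show a change of regime at $\gamma=4\rho$ (Corollary 3.5).

◇ **An explicit scheme.** For $\rho<1/L$, we obtain the $\mathcal O(1/N)$ rate in every norm using $\mathcal O(N\log N)$ evaluations of $F$ (Theorem 4.2).

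## 2. A Closer Look at Negative Comonotonicity in Normed Spaces

We first check that (3) extends (1) and collect its basic consequences.

**Lemma 2.1.**

1. *In the Euclidean norm, (1) and (3) are equivalent.*
2. *If $\rho>0$, it suffices to verify (3) at $s=2\rho$.*
3. *Under (3), a PP step is unique when it exists, and it is a nonexpansive function of its starting point. In particular, $\|x^k-x^*\|\le\|x^{k-1}-x^*\|$.*

*Proof.* Write $\delta=x-y$ and $\Delta=X-Y$. In the Euclidean norm, (3) says that $2\langle\delta,\Delta\rangle+s\|\Delta\|_2^2\ge0$ for all positive $s\ge2\rho$, which is (1). The second claim follows from the convexity of $s\mapsto\|\delta+s\Delta\|$. The third is (3) with $s=\gamma_k$. $\square$

If $T$ is nonexpansive and $\eta>0$, then $(\mathrm{Id}-T)/\eta$ satisfies (3) with $\rho=0$. Indeed, for $t\ge0$,

$$\|(1+t)(x-y)-t(Tx-Ty)\|\ge\|x-y\|. \tag{4}$$

This already gives operators outside the Euclidean theory, even when (1) is required only at a solution (star-negative comonotonicity).

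**Proposition 2.2.** *The operator $F(u,w)=(0,w-|u|)$ satisfies (3) in $\ell_\infty$ with $\rho=0$. Its solution set is not convex, and it is not $\rho$-star-negative comonotone for any $\rho$, any solution and any inner product.*

*Proof.* Apply (4) to $T(u,w)=(u,|u|)$. The solution set is $\{w=|u|\}$. If $x$ is a solution, then $F(x+re_2)=re_2$. The star condition at $x^*$ would therefore give $r\langle e_2,x-x^*\rangle\ge-(1+\rho)r^2\langle e_2,e_2\rangle$ for all real $r$. This forces $\langle e_2,x-x^*\rangle=0$ for every solution $x$, but the solutions do not lie on a line. $\square$

## 3. Proximal Point Method

We consider the performance estimation problem of Gorbunov et al. (2023), with the norm as an additional variable:

$$\mathcal W_N=\sup_{d,\ \|\cdot\|,\ F,\ x^0}\Big\{\|g^N\| \;:\; \text{(3) and (PP) hold},\ 0\in F(x^*),\ \|x^0-x^*\|\le R\Big\}.$$

There is no Gram matrix to work with, so we use the distances between all pairs of iterates. For $m,n\ge1$, define

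$$s_{m,n}=\max\Big\{2\rho,\frac{\gamma_m\gamma_n}{\gamma_m+\gamma_n}\Big\},$$

$$\alpha_{m,n}=1-\frac{s_{m,n}}{\gamma_n},\qquad \beta_{m,n}=1-\frac{s_{m,n}}{\gamma_m},\qquad q_{m,n}=\frac{s_{m,n}}{\gamma_m}+\frac{s_{m,n}}{\gamma_n}-1.$$

The last three numbers are nonnegative and sum to one. If $q_{m,n}>0$, then $s_{m,n}=2\rho$.

Set $a_{n,n}=0$ for $n\ge0$, set $a_{0,n}=1$ for $n\ge1$, and let

$$a_{m,n}=\alpha_{m,n}a_{m-1,n}+\beta_{m,n}a_{m,n-1}+q_{m,n}a_{m-1,n-1},\qquad1\le m<n. \tag{5}$$

**Theorem 3.1.** *Let $F$ be $\rho$-negative comonotone in an arbitrary norm, and let $\gamma_1,\dots,\gamma_N>2\rho$. Then the iterates of PP satisfy*

$$\|x^m-x^n\|\le2R\,a_{m,n},\qquad0\le m\le n\le N, \tag{6}$$

*and*

$$\|g^N\|\le\frac{2R\,a_{N-1,N}}{\gamma_N}\le\frac{2R}{\rho+\sqrt{\rho^2+S_N}}. \tag{7}$$

We need two facts about the array (5). Both are proved in Appendix A.

**Lemma 3.2.** *We have $0\le a_{m,n}\le1$, and*

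$$a_{m-1,n}-a_{m-1,n-1}\le a_{m,n}-a_{m,n-1},\qquad1\le m<n. \tag{8}$$

*Moreover, $D(i,j)=a_{\min\{i,j\},\max\{i,j\}}$ satisfies the triangle inequality.*

To state the second fact, put

$$\kappa_{m,n}=\frac{\gamma_m\gamma_nq_{m,n}}{s_{m,n}}=\gamma_m+\gamma_n-\frac{\gamma_m\gamma_n}{s_{m,n}}.$$

If $q_{m,n}>0$, this equals $2\rho-(\gamma_m-2\rho)(\gamma_n-2\rho)/(2\rho)$. Hence $0\le\kappa_{m,n}\le2\rho$ in all cases. For $\lambda\in[0,2\rho]$, let

$$I_N(\lambda)=\frac1\pi\int_{\{\omega\in\mathbb R\,:\,\lambda|\omega|\le2\}}\frac{\sqrt{1-\lambda^2\omega^2/4}}{\prod_{k=1}^N\big(1+\gamma_k(\gamma_k-\lambda)\omega^2\big)}\,d\omega.$$

**Lemma 3.3.** *If $\kappa_{m,n}\le\lambda$ for all $1\le m<n\le N$, then $a_{N-1,N}\le\gamma_NI_N(\lambda)$. Equality holds if all these $\kappa_{m,n}$ equal $\lambda$.*

*Proof of Theorem 3.1.* Lemma 2.1 gives $\|x^0-x^n\|\le2R$, so (6) holds for $m=0$. It is trivial for $m=n$.

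Let $1\le m<n$, and drop the indices of $s,\alpha,\beta,q$. Substituting $g^k=(x^{k-1}-x^k)/\gamma_k$ and using $\alpha+q=s/\gamma_m$ and $\beta+q=s/\gamma_n$, we obtain

$$x^m-x^n+s(g^m-g^n)=\alpha(x^{m-1}-x^n)+\beta(x^m-x^{n-1})+q(x^{m-1}-x^{n-1}). \tag{9}$$

By (3), the left-hand side has norm at least $\|x^m-x^n\|$. The triangle inequality and induction on $m+n$ now give (6). The case $(m,n)=(N-1,N)$ is the first inequality in (7).

For the second, apply Lemma 3.3 with $\lambda=2\rho$. The product in $I_N(2\rho)$ is at least $1+S_N\omega^2$, so

$$I_N(2\rho)\le\frac1\pi\int_{\rho|\omega|\le1}\frac{\sqrt{1-\rho^2\omega^2}}{1+S_N\omega^2}\,d\omega=\frac1{\rho+\sqrt{\rho^2+S_N}}.$$

For $\rho=0$ this is the arctangent integral. For $\rho>0$ it follows from $\int_{-1}^1\frac{\sqrt{1-u^2}}{1+cu^2}\,du=\frac{\pi}{1+\sqrt{1+c}}$. $\square$

For a constant stepsize, (7) gives (2) in every norm with an extra factor of 4. It also gives convergence of the iterates in $\mathbb R^d$ when $S_N\to\infty$ and $F$ has a closed graph. Indeed, the bounded sequence $(x^k)$ has a cluster point, which is a solution because $g^k\to0$, and the distance to that solution is nonincreasing.

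The proof of (6) applies the triangle inequality once for each pair of iterates. The next theorem shows that all these estimates can be tight at the same time.

**Theorem 3.4.** *Fix $\rho\ge0$, $R>0$, $N\ge1$ and $\gamma_1,\dots,\gamma_N>2\rho$, and let $d=(N+1)(N+2)/2$.*

1. *There are a maximal $\rho$-negative comonotone operator on $(\mathbb R^d,\|\cdot\|_\infty)$, a solution $x^*$ and a point $x^0$ with $\|x^0-x^*\|_\infty=R$ for which all inequalities (6) are equalities. Consequently,*
$$\mathcal W_N=\frac{2R\,a_{N-1,N}}{\gamma_N}.$$
*If $\rho>0$, the PP steps of this operator exist from every point.*
2. *If all $\gamma_k\ge4\rho$, the same supremum is obtained over single-valued Lipschitz operators on $\mathbb R^d$ that satisfy (3) in $\ell_\infty$ with $\rho=0$.*

*Proof.* **The points.** Order the index set as $0<1<\dots<N<*$. Extend $D$ by $D(k,*)=D(*,k)=1/2$ for $k\le N$ and $D(*,*)=0$. By Lemma 3.2, $D$ is a pseudometric.

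To each of the $d$ pairs $i<j$ we attach a function $\varphi_{i,j}$ that is 1-Lipschitz for $D$. If $i=0$ or $j=*$, let $\varphi_{i,j}=D(\cdot,j)$. For $1\le m<n\le N$, let

$$\varphi_{m,n}(k)=\min\{D(k,n),\ D(k,n-1)+h\},\qquad 
h=\begin{cases}a_{m,n}-a_{m,n-1},&q_{m,n}=0,\\ a_{m-1,n}-a_{m-1,n-1},&q_{m,n}>0.\end{cases}$$

Define $x^k=2R\,(\varphi_{i,j}(k))_{i<j}$ for $k\in\{0,\dots,N,*\}$. The functions $D(\cdot,j)$ with $j\ne0$ are among the coordinates, so

$$\|x^i-x^j\|_\infty=2R\,D(i,j).$$

Put $g^k=(x^{k-1}-x^k)/\gamma_k$ for $1\le k\le N$, and $g^*=0$.

**Verification of (3).** Fix $1\le m<n\le N$ and write $\varphi=\varphi_{m,n}$. The number $h$ lies between the two sides of (8), and $|h|\le a_{n-1,n}$ by the triangle inequality. Therefore

$$\varphi(n)=0,\qquad\varphi(n-1)=h,\qquad\varphi(m)=a_{m,n-1}+h,\qquad\varphi(m-1)=a_{m-1,n}.$$

Thus $\varphi(m-1)-\varphi(n)=a_{m-1,n}$ and $\varphi(m)-\varphi(n-1)=a_{m,n-1}$. When $q_{m,n}>0$, we also have $\varphi(m-1)-\varphi(n-1)=a_{m-1,n-1}$.

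Let $2R\,\ell(s)$ be coordinate $(m,n)$ of $x^m-x^n+s(g^m-g^n)$. The function $\ell$ is affine and $\ell(0)\le a_{m,n}$. By (9) and (5), $\ell(s_{m,n})=a_{m,n}$, where $s_{m,n}>0$. There are two cases.

- If $q_{m,n}>0$, then $s_{m,n}=2\rho$, so $\ell(s)\ge a_{m,n}$ for all $s\ge2\rho$.
- If $q_{m,n}=0$, the choice of $h$ gives $\ell(0)=a_{m,n}$, so $\ell$ is constant.

In both cases (3) holds for the pair $(m,n)$.

For $1\le k\le N$, coordinate $(k,*)$ of $x^k-x^*+sg^k$ equals $R=\|x^k-x^*\|_\infty$ for every $s$. Hence the finite graph $\{(x^k,g^k):k=1,\dots,N,*\}$ satisfies (3).

**Extension.** If $\rho=0$, take a maximal extension by Zorn's lemma.

If $\rho>0$, the assignment $x^k+2\rho g^k\mapsto x^k$ is well defined and nonexpansive by (3). A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space (McShane, 1934). Applying this to each coordinate gives a nonexpansive map $T$ on $(\mathbb R^d,\|\cdot\|_\infty)$. Let $F$ have the graph

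$$\Big\{\Big(Tw,\ \frac{w-Tw}{2\rho}\Big):w\in\mathbb R^d\Big\}.$$

It contains the finite graph and satisfies (3) by Lemma 2.1. It is maximal: if $(x,X)$ can be added, then (3) with $w=x+2\rho X$ forces $x=Tw$. A PP step from any $x$ is given by $Tw$, where $w$ is the fixed point of the contraction $w\mapsto tx+(1-t)Tw$ and $t=2\rho/\gamma_k$.

In both cases, uniqueness of the steps shows that PP started at $x^0$ produces $x^1,\dots,x^N$. This proves part 1.

**Lipschitz examples.** If all $\gamma_k\ge4\rho$, then all $q_{m,n}$ vanish. By the verification above, for $1\le i<j\le *$, coordinate $(i,j)$ of $x^i-x^j$ equals $\|x^i-x^j\|_\infty$, and the same coordinate of $g^i-g^j$ is zero.

Let $y_k=\prod_{l=1}^k(1+\gamma_l)^{-1}$ for $0\le k\le N$, and $y_*=0$. These numbers are strictly decreasing, and $(y_{k-1}-y_k)/\gamma_k=y_k$. For $\tau>0$, let $\hat x^k$ have coordinates

$$\hat x^k_{i,j}=y_k+\tau(\mathbf 1_{k=i}-\mathbf 1_{k=j}),$$

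and put $\hat g^k=(\hat x^{k-1}-\hat x^k)/\gamma_k$ and $\hat g^*=0$. Coordinate $(i,j)$ of $\hat x^i-\hat x^j$ is $y_i-y_j+2\tau$, while all its other coordinates have absolute value at most $y_i-y_j+\tau$. Coordinate $(i,j)$ of $\hat g^i-\hat g^j$ is $y_i-y_j+\mathcal O(\tau)$. Fix $\tau$ small enough that this is positive for all $1\le i<j\le *$.

Now set $x^k_\varepsilon=x^k+\varepsilon\hat x^k$ and $g^k_\varepsilon=g^k+\varepsilon\hat g^k$, with $\varepsilon>0$. The norm of $x^i_\varepsilon-x^j_\varepsilon$ is attained only at coordinate $(i,j)$. At that coordinate, both $x^i_\varepsilon-x^j_\varepsilon$ and $g^i_\varepsilon-g^j_\varepsilon$ are positive. Hence, for small $\eta>0$, the assignment

$$x^k_\varepsilon\mapsto x^k_\varepsilon-\eta g^k_\varepsilon,\qquad k=1,\dots,N,*,$$

is nonexpansive. Extend it to a nonexpansive $T$ as before, and let $F=(\mathrm{Id}-T)/\eta$. This operator is Lipschitz, satisfies (3) with $\rho=0$ by (4), and vanishes at $x^*_\varepsilon$. Its PP iterates from $x^0_\varepsilon$ are the $x^k_\varepsilon$.

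As $\varepsilon\to0$, the ratio $\|g^N_\varepsilon\|_\infty/\|x^0_\varepsilon-x^*_\varepsilon\|_\infty$ tends to $\mathcal W_N/R$. Rescaling proves part 2. $\square$

**Corollary 3.5.**

1. *If all $\gamma_k\ge4\rho$, then*
$$\mathcal W_N=\frac{2R}{\pi}\int_{\mathbb R}\frac{d\omega}{\prod_{k=1}^N(1+\gamma_k^2\omega^2)}.$$
*For a constant $\gamma\ge4\rho$, this equals $\dfrac{2R}{\gamma}\dbinom{2N-2}{N-1}4^{1-N}$.*
2. *For a constant $\gamma\in(2\rho,4\rho)$, we have $\mathcal W_N=2R\,I_N\big(\tfrac{\gamma(4\rho-\gamma)}{2\rho}\big)$.*
3. *For every constant $\gamma>2\rho$,*
$$\lim_{N\to\infty}N\,\mathcal W_N^2=\frac{4R^2}{\pi\gamma^2}\max\Big\{1,\frac{2\rho}{\gamma-2\rho}\Big\}.$$
4. *For every schedule,*
$$\frac{R^2}{e(\rho^2+S_N)}\le\mathcal W_N^2\le\frac{4R^2}{\rho^2+S_N}.$$

*Proof.* In parts 1 and 2, all $\kappa_{m,n}$ equal $\lambda=0$ and $\lambda=\gamma(4\rho-\gamma)/(2\rho)$, respectively. Apply Theorem 3.4 and the equality case of Lemma 3.3. The binomial expression is Wallis's integral.

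For part 3, substitute $\omega=u/\sqrt{N\gamma(\gamma-\lambda)}$. Since $(1+u^2/N)^N\ge1+u^2$, dominated convergence gives $NI_N(\lambda)^2\to1/(\pi\gamma(\gamma-\lambda))$. It remains to insert the two values of $\lambda$.

The upper bound in part 4 follows from (7). For the lower bound we use the scaled rotations of Gorbunov et al. (2023). Let $F$ be multiplication by $z$ on $\mathbb C\cong\mathbb R^2$, with $|z|^2=1/(\rho^2+S_N)$ and $\operatorname{Re}z=-\rho|z|^2$. Such a $z$ exists because $\rho|z|\le1$. Then (1) holds, and for $\|x^0\|_2=R$,

$$\|g^N\|_2^2=\frac{R^2|z|^2}{\prod_k(1+\gamma_k(\gamma_k-2\rho)|z|^2)}\ge R^2|z|^2e^{-S_N|z|^2}\ge\frac{R^2|z|^2}{e}.\qquad\square$$

Thus, for any schedule, the worst residual over all norms is within a factor $2\sqrt e$ of the worst residual in the Euclidean plane. For stepsizes of at least $4\rho$, negative comonotone operators have exactly the same worst case as accretive ones.

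The Euclidean proof of (2) first bounds $\sum_k\|x^k-x^{k-1}\|_2^2$ uniformly in $N$, using only the star condition. This step has no analogue in general norms, for two reasons.

- For a constant stepsize, the example of Theorem 3.4 is tight at every $k\le N$. By Corollary 3.5, its sum of squared steps has order $\log N$.
- The star condition alone gives no convergence. In $\ell_\infty$, take $F(0)=0$ and $F(1,\pm1)=(0,\mp2/\gamma)$. Then $\|x+sF(x)\|_\infty\ge\|x\|_\infty$ on the domain for all $s\ge0$, yet PP alternates between $(1,1)$ and $(1,-1)$.

## 4. Extragradient-Based Methods

In this section $F:\mathbb R^d\to\mathbb R^d$ satisfies (3) and is $L$-Lipschitz in the same norm, with $L>0$ and $\rho L<1$. Fix $\gamma>2\rho$. A PP step from $b$ solves $x+\gamma F(x)=b$.

If $\gamma L<1$, the map $x\mapsto b-\gamma F(x)$ reduces the residual of this equation by the factor $\gamma L$. Two applications starting at $b$ form an Extragradient step (Korpelevich, 1976). This approach requires $\rho<1/(2L)$.

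To reach $\rho<1/L$, we nest such extrapolations, as in the classical method of continuation in a parameter. Let

$$\mu=\frac{1-\rho L}{1+\rho L},\qquad M=\Big\lceil\frac{5\gamma L}{\mu}\Big\rceil,\qquad h=\frac\gamma M,$$

and define

$$H_0(x;b)=b,\qquad H_{j+1}(x;b)=H_j\big(H_j(x;b');b'\big),\quad\text{where } b'=b-hF(x).$$

Computing $H_j$ takes at most $2^j-1$ evaluations of $F$.

**Lemma 4.1.** *Let $r_j(x;b)=\|x+jhF(x)-b\|$. Then $r_j(H_j(x;b);b)\le r_j(x;b)/2$ for all $x,b$ and $0\le j\le M$.*

*Proof.* We first show that, with $\delta=x-y$ and $\Delta=F(x)-F(y)$,

$$\|\delta+s\Delta\|\ge\mu\|\delta\|\qquad\forall s\ge0. \tag{10}$$

For $s\ge2\rho$ this follows from (3). For $s<2\rho$, Lipschitz continuity gives the lower bound $(1-sL)\|\delta\|$. The identity

$$\delta+s\Delta=\frac{s}{2\rho}(\delta+2\rho\Delta)+\Big(1-\frac s{2\rho}\Big)\delta$$

and (3) give the lower bound $(s/\rho-1)\|\delta\|$. Averaging the two with weights $1/(1+\rho L)$ and $\rho L/(1+\rho L)$ proves (10).

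The lemma is trivial for $j=0$. Suppose it holds for $j$. Put $r=r_{j+1}(x;b)=r_j(x;b')$ and $x'=H_{j+1}(x;b)$. Then $r_j(x';b')\le r/4$, so (10) gives $\mu\|x'-x\|\le5r/4$. Therefore

$$r_{j+1}(x';b)\le r_j(x';b')+h\|F(x')-F(x)\|\le\frac r4+\frac{5hL}{4\mu}\,r\le\frac r2.\qquad\square$$

**Theorem 4.2.** *Let $x^k$ be obtained from $x^{k-1}$ by $K_k$ applications of $H_M(\cdot\,;x^{k-1})$, where $K_k$ is the least positive integer with $2^{K_k}\ge2\gamma Lk(k+1)$. Then, for every $N\ge1$,*

$$\|F(x^N)\|\le\frac{5R}{\sqrt{N\gamma(\gamma-2\rho)}}+\frac{2LR}{N}.$$

*The first $N$ iterations use at most $CN\log(N+1)$ evaluations of $F$, where $C$ depends only on $\rho L$ and $\gamma L$.*

*Proof.* By Lemma 4.1 and (3), the iterates of $H_M(\cdot\,;b)$ form a Cauchy sequence whose limit solves $x+\gamma F(x)=b$. So the PP map $J=(\mathrm{Id}+\gamma F)^{-1}$ is defined everywhere. It is nonexpansive and fixes $x^*$. Again by (3) and Lemma 4.1,

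$$\|x^k-Jx^{k-1}\|\le r_M(x^k;x^{k-1})\le2^{-K_k}\gamma\|F(x^{k-1})\|\le\frac{\|x^{k-1}-x^*\|}{2k(k+1)}.$$

Since $\sum_{k\ge1}\frac1{2k(k+1)}=\frac12$, it follows that $\|x^k-x^*\|\le\sqrt e\,R$ for all $k$.

Let $n=\lfloor N/2\rfloor$ and $y=J^{N-n}x^n$. Summing the errors for $k>n$ gives

$$\|x^N-y\|\le\frac{\sqrt e\,R}{2(n+1)}\le\frac{\sqrt e\,R}{N}.$$

Theorem 3.1, applied to PP started at $x^n$, gives $\|F(y)\|\le\sqrt{8e}\,R/\sqrt{N\gamma(\gamma-2\rho)}$. The bound now follows from Lipschitz continuity. The number of evaluations is at most $2^M\sum_{k\le N}K_k$. $\square$

The range $\rho<1/L$ cannot be enlarged for dimension-free methods that stay in $x^0$ plus the span of the observed values of $F$. This follows from the classical stagnation example for Krylov methods. Let $F=LP$, where $P$ is the cyclic shift of coordinates. Then (1) holds with $\rho=1/L$ by the Cauchy–Schwarz inequality. Starting from $x^0=Re_1$, fewer than $d$ evaluations leave the first coordinate equal to $R$, so the Euclidean residual is at least $LR$.

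## 5. Discussion

The $\mathcal O(1/N)$ last-iterate rate of PP under negative comonotonicity holds in every norm, and recursion (5) gives its exact worst case for every admissible schedule. The constants are optimal for the class of all norms. They are not claimed to be optimal for a given norm other than $\ell_\infty$, and in particular not for the Euclidean one.

We leave open whether the standard Extragradient and Optimistic Gradient methods converge in arbitrary norms, and whether the logarithm in Theorem 4.2 can be removed.

## A. Missing Proofs from Section 3

### A.1. Proof of Lemma 3.2

The bounds $0\le a_{m,n}\le1$ hold because (5) is a convex combination.

**Difference form of the recursion.** Let $b_{m,n}=a_{m,n}$ for $m\le n$, and $b_{m,n}=-a_{n,m}$ for $m>n$. Since $\alpha_{m,n}=\beta_{n,m}$ and $q$ is symmetric, $b$ satisfies (5) for all $m,n\ge1$, including $m=n$. Define

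$$U_{m,n}=\frac{b_{m-1,n}-b_{m,n}}{\gamma_m},\qquad V_{m,n}=\frac{b_{m,n}-b_{m,n-1}}{\gamma_n},$$

$$C_{m,n}=\frac{b_{m,n}+b_{m-1,n-1}-b_{m-1,n}-b_{m,n-1}}{\gamma_m\gamma_n}.$$

Then $C_{m,m}=0$, and the definitions give

$$U_{m,n-1}-U_{m,n}=\gamma_nC_{m,n},\qquad V_{m,n}-V_{m-1,n}=\gamma_mC_{m,n}. \tag{11}$$

Subtract $b_{m,n}$ from both sides of (5), and use $\alpha+q=s/\gamma_m$ and $\beta+q=s/\gamma_n$. The result is $0=sU_{m,n}-sV_{m,n}+q\gamma_m\gamma_nC_{m,n}$, that is,

$$V_{m,n}-U_{m,n}=\kappa_{m,n}C_{m,n}. \tag{12}$$

**Proof of (8).** We show that $C_{m,n}\ge0$ for $1\le m<n$, by induction on $m+n$. From (11) and (12),

$$(\gamma_m+\gamma_n-\kappa_{m,n})C_{m,n}=U_{m,n-1}-V_{m-1,n}, \tag{13}$$

and the coefficient on the left is positive.

For $m=1$, the right-hand side of (13) is $(1-a_{1,n-1})/\gamma_1\ge0$. For $m\ge2$, relations (11) and (12) give

$$U_{m,n-1}=V_{m-1,n-1}+(\gamma_m-\kappa_{m,n-1})C_{m,n-1},$$

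$$V_{m-1,n}=U_{m-1,n-1}-(\gamma_n-\kappa_{m-1,n})C_{m-1,n}.$$

So the right-hand side of (13) equals

$$\kappa_{m-1,n-1}C_{m-1,n-1}+(\gamma_m-\kappa_{m,n-1})C_{m,n-1}+(\gamma_n-\kappa_{m-1,n})C_{m-1,n}.$$

The three coefficients are nonnegative, because $0\le\kappa\le2\rho<\gamma_k$. This completes the induction.

**Triangle inequality.** We have $V_{0,n}\ge0$. By (11), $V_{m,n}$ is therefore nonnegative and nondecreasing in $m$ for $0\le m<n$. Also,

$$U_{m,n}=V_{m-1,n}+(\gamma_m-\kappa_{m,n})C_{m,n}\ge0,\qquad 1\le m\le n.$$

Hence $a_{m,n}$ is nondecreasing in $n$ and nonincreasing in $m$. For $i\le j\le k$, this gives $a_{i,k}\ge\max\{a_{i,j},a_{j,k}\}$, which implies two of the three triangle inequalities. The third is

$$a_{i,k}-a_{i,j}=\sum_{n=j+1}^k\gamma_nV_{i,n}\le\sum_{n=j+1}^k\gamma_nV_{j,n}=a_{j,k}.\qquad\square$$

### A.2. Proof of Lemma 3.3

For $1\le m<n\le N$, relation (12) and $C_{m,n}\ge0$ give $V_{m,n}-U_{m,n}\le\lambda C_{m,n}$. Multiplying by $\gamma_m\gamma_n$ and rearranging, we get

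$$(\gamma_m+\gamma_n-\lambda)\,a_{m,n}\le(\gamma_n-\lambda)\,a_{m-1,n}+(\gamma_m-\lambda)\,a_{m,n-1}+\lambda\,a_{m-1,n-1}, \tag{14}$$

with equality if $\kappa_{m,n}=\lambda$. All coefficients are nonnegative, and the one on the left is positive. By induction on $m+n$, it suffices to find an array $B$ that satisfies (14) with equality and has

$$B_{n,n}=0,\qquad B_{0,n}=1\ \ (n\ge1),\qquad B_{N-1,N}=\gamma_NI_N(\lambda).$$

**Construction.** For $\lambda|\omega|\le2$, set

$$z=-\frac{\lambda\omega^2}2+i\omega\sqrt{1-\frac{\lambda^2\omega^2}4},\qquad p_n=\prod_{k=1}^n\frac1{1+\gamma_kz}.$$

Then $|z|^2=\omega^2$, $z+\bar z=-\lambda|z|^2$, and $|1+\gamma_kz|^2=1+\gamma_k(\gamma_k-\lambda)\omega^2$. Define

$$B_{m,n}=\frac1\pi\int_{\lambda|\omega|\le2}\operatorname{Im}(p_m\bar p_n)\,\frac{d\omega}\omega.$$

The integral converges absolutely: the integrand is bounded near $0$, and for $\lambda=0$ it is $\mathcal O(\omega^{-2})$ at infinity.

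Since $p_{m-1}-p_m=\gamma_mzp_m$, the differences $U,V,C$ of the array $f_{m,n}=p_m\bar p_n$ are $zf$, $-\bar zf$ and $|z|^2f$. They satisfy $V-U=\lambda C$. Hence $f$, and with it $B$, satisfies (14) with equality.

Clearly $B_{n,n}=0$. Moreover, $\operatorname{Im}(p_{N-1}\bar p_N)=\gamma_N|p_N|^2\operatorname{Im}z$, which gives $B_{N-1,N}=\gamma_NI_N(\lambda)$.

**Boundary values.** Let $n\ge1$. If $\lambda=0$, then $\bar p_n=\prod_{k\le n}(1-i\gamma_k\omega)^{-1}$ extends analytically to the closed upper half-plane. It equals $1$ at the origin and is $\mathcal O(1/|\omega|)$ at infinity. Integration over a semicircle indented at the origin gives $\mathrm{p.v.}\int_{\mathbb R}\bar p_n\,d\omega/\omega=i\pi$. So $B_{0,n}=1$.

If $\lambda>0$, substitute $\omega=(2/\lambda)\sin(\theta/2)$ with $|\theta|\le\pi$. Then $z=(e^{i\theta}-1)/\lambda$ and $d\omega/\omega=\frac12\cot(\theta/2)\,d\theta$. With $t_k=\lambda/\gamma_k\in(0,1)$,

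$$\bar p_n=\prod_{k=1}^n\frac{t_ke^{i\theta}}{1-(1-t_k)e^{i\theta}}=\sum_{j\ge1}w_je^{ij\theta}.$$

Here $(w_j)$ is the law of a sum of independent geometric variables, so $w_j\ge0$, $\sum_jw_j=1$ and $\sum_jjw_j<\infty$. The function

$$\sin(j\theta)\cot(\theta/2)=1+2\sum_{l=1}^{j-1}\cos(l\theta)+\cos(j\theta)$$

is bounded by $2j$ and has mean $1$ on $[-\pi,\pi]$. Termwise integration is therefore justified, and it gives $B_{0,n}=\sum_jw_j=1$. $\square$
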